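\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}
\mainmatter
\title{How Much Preemption Do Heavy Tails Need?\\
Size-Aware Scheduling of an M/G/1 Queue with at Most $K$ Open Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Much Preemption Do Heavy Tails Need?}
\institute{}
\maketitle

\begin{abstract}
Heavy tails make preemption necessary, but preempted jobs take up memory. We study the M/G/1 queue in which job sizes are known on arrival, at most $K$ jobs can be started and unfinished, and no work can be discarded. We give an explicit policy whose mean sojourn time is within a factor $2^{O(K)}$ of that of the best regenerative policy, uniformly over all size distributions and all loads $\rho<1$. For tails of order $x^{-\alpha}$ with $1<\alpha<2$ and fixed $K\geq2$, the optimum grows like $(1-\rho)^{-\eta_K}$ with $\eta_K=(2-\alpha)^K/(1-(2-\alpha)^{K-1})$, provided that $\eta_K<\alpha$. For these tails, $K$ of order $\log\log\frac1{1-\rho}$ is necessary and sufficient for a polylogarithmic delay, and $K$ of order $\log\frac1{1-\rho}$ is necessary and sufficient to come within a constant factor of SRPT.
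\end{abstract}

\section{Introduction}

A single server that knows the sizes of its jobs minimizes their mean sojourn time by following the shortest remaining processing time (SRPT) rule \cite{schrage}. When the sizes are heavy tailed, this performance rests on preemption. If the variance is infinite, no non-preemptive policy has a finite mean sojourn time (see \cite{anantharam}). In contrast, for Pareto sizes of index $\alpha\in(1,2)$, the mean sojourn time under SRPT grows only like $\log\frac1{1-\rho}$ as the load $\rho$ tends to one (see \cite{bg,lwz}).

Kamble and Walrand \cite{kw} used preemption to show that an M/G/1 queue with unknown sizes of finite mean can be scheduled almost optimally without estimating the tail. They move each job that outlives a threshold to a low priority queue, which is served by preemptive last-come-first-served (LCFS). They also remark that their result fails if the jobs in this queue may not preempt one another. Their policy, like SRPT, can leave any number of jobs partly served. In practice each such job holds on to locks, buffers or cached state, and systems put a cap on their number (see \cite{mpl}).

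Call a job \emph{open} from the time it is started until it departs, and suppose that the server has $K$ \emph{slots} for open jobs. The case $K=1$ is non-preemptive scheduling and $K=\infty$ is unrestricted preemption. How should one schedule between these extremes, and how many slots does a heavy tail call for? For known sizes we answer the first question up to a factor that depends only on $K$, for every distribution and every load\footnote{The factor is $2^{O(K)}$, with a large constant that we have not tried to reduce. As in \cite{kw}, we compare policies that start afresh whenever the system empties. Jobs cannot be killed and restarted.}. This is precise enough to answer the second question in heavy traffic for power law tails of infinite variance.

Earlier work on such a cap mostly concerns limited processor sharing, which opens jobs in order of arrival. Its heavy traffic behavior is studied in \cite{zz}, the choice of the cap in \cite{gupta}, and its sojourn time tail in \cite{nwz}. The moment conditions for first-come-first-served multiserver queues in \cite{sw,fk} show in a similar way that each spare server weakens the effect of a heavy tail. Other restrictions, such as a few priority levels, checkpoints and costly preemptions, are treated in \cite{real,ni}. We know of no earlier result that finds the order of the optimal mean sojourn time for $1<K<\infty$ uniformly in the load.

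Two of our ingredients are borrowed. Letting only a sufficiently better job preempt is the idea behind preemption-distance priorities \cite{pe} and the preemption thresholds of real-time systems \cite{ws}. Lemma \ref{lem:work} combines the classical work decomposition (see \cite{boxma}) with an integration over size thresholds, in the manner of \cite{wine}. What is new is the choice of the thresholds and the lower bound that matches it.

\subsection{An overview of the results}

Our policies all have the following form.

\begin{definition}\label{def:stack}
A \emph{stack policy} keeps the open jobs in a stack and serves the top job at full rate. An open job of size $x$ has an \emph{acceptance set} determined by $x$ and its position in the stack. This set is a possibly empty interval $(0,g)$ or $(0,g]$ contained in $(0,x/2]$. At each arrival and departure, the smallest unopened job is opened and put on top if the stack is empty or if its size is in the acceptance set of the top job.
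\end{definition}

A job with a small acceptance set leaves quickly but blocks many smaller jobs. A job with a large one blocks few, but it stays long, and meanwhile the smaller jobs have one slot fewer. We balance these two costs by a recursion on the number of slots. Theorem \ref{thm:main} shows that no policy, whether or not it uses a stack, does better by more than a factor $2^{O(K)}$. In keeping with \cite{kw}, the rule for a job of size $x$ uses only the arrival rate and the distribution up to $x/2$.

Now put $L=\log\frac1{1-\rho}$ and let $\rho\to1$. If the sizes have a finite moment of some order above one, then $O(L)$ slots are enough to come within a factor $6$ of SRPT (Theorem \ref{thm:log}). For tails of order $x^{-\alpha}$ with $1<\alpha<2$, Theorem \ref{thm:power} describes what happens with fewer slots. For instance, take $\alpha=3/2$.
\begin{enumerate}
\item With $2,3,4,5$ slots, the optimal mean sojourn time is of order $(1-\rho)^{-\eta}$ with $\eta=\frac12,\frac16,\frac1{14},\frac1{30}$. So two slots already beat preemptive LCFS with unlimited memory, for which $\eta=1$.
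\item The optimum becomes polynomial in $L$ at $K=\log_2(L/\log L)+O(1)$.
\item For $C\log L\leq K\leq L$, with $C$ a large constant, the optimum is of order $L^2/K$.
\end{enumerate}
These gains depend on knowing the sizes. If a size is hidden until the job is opened, as it is in \cite{kw}, then for these tails the exponent is at least $1/(\alpha-1)$ for every fixed $K$ (Theorem \ref{thm:blind}).

\section{Model and Results}

Jobs arrive as a Poisson process, and we choose the unit of time so that its rate is one. Job $j$ arrives at time $t_j$ and reveals its size $X_j>0$. The sizes are i.i.d. copies of $X$, with c.d.f. $F$ and mean $\rho<1$. Let $\delta=1-\rho$ and $L=\log(1/\delta)$.

A policy opens job $j$ at a stopping time $b_j\geq t_j$, and the job stays open until its departure at time $f_j$. At most $K$ jobs may be open at once. Only open jobs are served, at rates $s_j(t)$ with $\sum_js_j(t)\leq1$. Policies are non-anticipating and may randomize or idle. They are also \emph{regenerative}: the system starts empty, the first time $\tau$ at which it becomes empty again has a finite mean, and the policy then starts afresh. For a process $Y(t)$ and for quantities $Y_j$ attached to the jobs, write
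$$
\av{Y}=\frac{E(\int_0^\tau Y(t)\,dt)}{E(\tau)},\qquad
\av{\textstyle\sum_jY_j}=\frac{E(\sum_{j:\,t_j<\tau}Y_j)}{E(\tau)}.
$$
Let $Q(t)$ be the number of jobs present. The cost of a policy $u$ is $V(u)=\av{Q}$, which is its mean sojourn time. Its infimum over policies with $K$ slots is $V_K^*$, possibly infinite, and $V_\infty^*$ is the cost of SRPT.

We write $E_j$ and $P_j$ for conditioning on the history at time $b_j$. For nonnegative $Y_j$ and $\varphi$ we have $\av{\sum_jY_j}=\av{\sum_jE_j(Y_j)}$ and $\av{\sum_j\varphi(X_j)}=E(\varphi(X))$. Define
$$
\beta(y)=1-E(X;X\leq y),\qquad \sigma^2(y)=E(X^2;X\leq y),\qquad
d\nu(y)=\frac{dF(y)}{\beta(y-)\beta(y)},
$$
$$
V_0=\int_0^\infty\frac{\sigma^2(z)}{2z^2\beta(z)}\,dz,\qquad
w(y)=\max\Big\{2y,\frac{\sigma^2(y)}{\beta(y)}\Big\},\qquad
D(x)=\{y>0:w(y)\leq x\}.
$$
Thus $\beta(y)$ is the capacity left by the jobs of size at most $y$, and $V_0\leq\rho/(2\delta)$. Since $w$ is nondecreasing, $D(x)$ is an initial interval of $(0,x/2]$. Set $\Phi_0\equiv\infty$, and for $k\geq1$ let
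\begin{align}
H_k(x,\theta)&=\theta+\theta\,E\big(\min\{\theta,\Phi_{k-1}(X)\};\,X\in D(x)\big),\nonumber\\
R(x,\theta)&=x^2\,\nu\big(\{y\in D(x):\beta(y)<x/\theta\}\big),\nonumber\\
\Phi_k(x)&=\min_{\theta\geq x}\,\{H_k(x,\theta)+R(x,\theta)\}.\label{eq:phi}
\end{align}
One can read $H_k$ as the cost of holding one of $k$ slots for a time $\theta$, and $R$ as the cost of rushing the job through in that time.

As a function of $\theta>0$, $H_k$ increases continuously from $0$ to $\infty$, while $R$ is finite, nonincreasing and right-continuous. So the minimum is attained, and we let $\theta_k(x)$ be the smallest minimizer. Multiplying $x$ and $\theta$ by a common factor below one increases neither term, and hence $\Phi_k$ is nondecreasing.

\begin{definition}
The policy $u_K$ is the stack policy in which the job in position $i$ from the bottom has \emph{level} $k=K+1-i$, and a job of size $x$ and level $k$ has the acceptance set
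$$
A_k(x)=\{y\in D(x):\ \beta(y)\geq x/\theta_k(x),\ \ \Phi_{k-1}(y)\leq\theta_k(x)\}.
$$
\end{definition}
These sets are initial intervals and $A_1(x)$ is empty, so $u_K$ uses at most $K$ slots.

\begin{theorem}\label{thm:main}
For every size distribution with $\rho<1$ and every $K\geq1$,
$$
\max\big\{V_0,\ 2^{-30K}E(\Phi_K(X))\big\}\ \leq\ V_K^*\ \leq\ V(u_K)\ \leq\ 3V_0+E(\Phi_K(X)).
$$
In particular, $V(u_K)\leq2^{31K}V_K^*$.
\end{theorem}

Both bounds start from one expression for the cost. Let $W_z(t)$ be the remaining work of the jobs present whose original size is at most $z$, and let
$$
I_j(t)=s_j(t)\int_0^{X_j}\frac{W_z(t)}{z^2\beta(z)}\,dz,\qquad
I(t)=\sum_jI_j(t),\qquad J_j=\int_{b_j}^{f_j}I_j(t)\,dt .
$$
So $J_j$ charges job $j$ for being served while smaller jobs are present.

\begin{lemma}\label{lem:work}
Every policy, with any number of slots, satisfies $\av{W_z}\geq\sigma^2(z)/(2\beta(z))$ and $V(u)\geq V_0+\av{I}$. Every work-conserving policy satisfies $V(u)\leq V_0+\av{\sum_j(J_j+f_j-b_j)}$.
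\end{lemma}
\begin{proof}
Let $s^z(t)$ be the total rate given to jobs of size at most $z$. The process $W_z^2/2$ decreases at rate $s^zW_z$, and an arrival of size $y\leq z$ raises it by $yW_z(t-)+y^2/2$. Since arrivals are Poisson, any stopping time $T\leq\tau$ satisfies
$$
E\int_0^Ts^zW_z\,dt\ \leq\ (1-\beta(z))\,E\int_0^TW_z\,dt+\frac{\sigma^2(z)}2E(T),
$$
with equality for $T=\tau$. It follows that
\begin{equation}\label{eq:dec}
\beta(z)\av{W_z}=\sigma^2(z)/2+\av{(1-s^z)W_z}.
\end{equation}
Indeed, `$\leq$' follows by taking $T=\min\{\tau,n\}$ and letting $n\to\infty$. The reverse is trivial if $\av{W_z}=\infty$, and otherwise it follows from $T=\tau$.

We have $(1-s^z)W_z\geq W_z\sum_{j:X_j>z}s_j$, with equality for a work-conserving policy. Divide (\ref{eq:dec}) by $z^2\beta(z)$ and integrate. This gives $\av{\int_0^\infty W_zz^{-2}dz}\geq V_0+\av{I}$, again with equality in the work-conserving case. Finally, $\int_0^\infty W_zz^{-2}dz$ is the sum, over the jobs present, of remaining size divided by original size. It therefore lies between the number of unopened jobs and $Q$. \qed
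\end{proof}

We will also use two facts about $\nu$. First, $y\,d\nu(y)=d(1/\beta)(y)$. Second, by Fubini's theorem, every Borel set $B\subset(0,x)$ satisfies
\begin{equation}\label{eq:fub}
\int_0^x\frac1{z^2}\int_{B\cap(0,z]}y\,d\nu(y)\,dz=\int_B\Big(1-\frac yx\Big)d\nu(y).
\end{equation}

\subsection{The upper bound}

Under a stack policy, call $i$ a \emph{child} of $j$ if it is placed directly on top of $j$. For an acceptance set $A$ let $\beta_A=1-E(X;X\in A)$. If job $j$ has size $x$ and acceptance set $A$, its \emph{charge} is
$$
q_j=x/\beta_A+x^2\nu(D(x)\setminus A).
$$

\begin{lemma}\label{lem:stack}
Every stack policy satisfies $V(u)\leq3V_0+\av{\sum_jq_j}$. Moreover, for a job $j$ as above and any $\varphi\geq0$,
\begin{equation}\label{eq:child}
E_j\Big(\sum_{i\text{ child of }j}\varphi(X_i)\Big)\leq\frac x{\beta_A}E(\varphi(X);X\in A).
\end{equation}
\end{lemma}
\begin{proof}
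No job smaller than $x$ is present at time $b_j$. While $j$ is open, the server works only on $j$ and on later arrivals with sizes in $A$, and it works on $j$ exactly when none of those is present. So the time that $j$ needs to receive service $a$ is a busy period, started by work $a$ and fed by the arrivals with sizes in $A$. Its mean is $a/\beta_A$. In particular $E_j(f_j-b_j)=x/\beta_A$. Every child of $j$ arrives while $j$ is open, which gives (\ref{eq:child}).

Suppose that $j$ is in service and has received service $a$, and let $z<x$. Then $W_z$ is the total size of the arrivals since $b_j$ with sizes in $(0,z]\setminus A$. These arrivals are independent of the busy period, so $W_z$ has mean $a(\beta_A-\beta(z))^+/\beta_A$. By (\ref{eq:fub}),
$$
E_j(J_j)=\frac{x^2}2\int_0^x\Big(\frac1{\beta(z)}-\frac1{\beta_A}\Big)^+\frac{dz}{z^2}\leq\frac{x^2}2\,\nu((0,x)\setminus A).
$$
Hence $E_j(J_j+f_j-b_j)\leq q_j+\frac12x^2\nu((0,x)\setminus D(x))$. By Lemma \ref{lem:work}, it remains to show that the last term has mean at most $2V_0$.

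We have $E(X^2;y<X<w(y))\leq\sigma^2(2y)$. This is clear if $w(y)=2y$. Otherwise the left side is at most $w(y)E(X;X>y)\leq w(y)\beta(y)=\sigma^2(y)$. Therefore
\begin{align*}
E\big(X^2\nu((0,X)\setminus D(X))\big)&\leq\int\sigma^2(2y)\,d\nu(y)
=\int\sigma^2(2y)\int_y^\infty\frac{dz}{z^2}\,d(1/\beta)(y)\\
&\leq\int_0^\infty\frac{\sigma^2(2z)}{z^2\beta(2z)}\,dz=4V_0 ,
\end{align*}
as required. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
Under $u_K$, if job $j$ has size $x$ and level $k$, then the total charge of $j$ and all its descendants has $E_j$-expectation at most $\Phi_k(x)$.
\end{lemma}
\begin{proof}
Let $\theta=\theta_k(x)$ and $A=A_k(x)$, so that $x/\beta_A\leq\theta$. Where $\beta(y)\geq x/\theta$ we have $x^2d\nu(y)\leq\theta^2dF(y)$. Hence
$$
q_j\leq\theta+R(x,\theta)+\theta^2P(X\in D(x),\,\Phi_{k-1}(X)>\theta).
$$
If $k=1$ there are no descendants. If $k>1$, then by induction and (\ref{eq:child}) they contribute at most $\theta E(\Phi_{k-1}(X);X\in D(x),\Phi_{k-1}(X)\leq\theta)$. The bounds add up to $H_k(x,\theta)+R(x,\theta)=\Phi_k(x)$. \qed
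\end{proof}

Every job either has level $K$ or descends from a job of level $K$. So $\av{\sum_jq_j}\leq E(\Phi_K(X))$, and Lemma \ref{lem:stack} gives the upper bound in Theorem \ref{thm:main}.

\subsection{The lower bound}

Now consider an arbitrary policy. We first show that a job can seldom leave quickly without paying for it.

\begin{lemma}\label{lem:rush}
Let job $j$ have size $x$, and let $y\in D(x)$. With $P_j$-probability at least $15/16$,
$$
f_j-b_j>\frac x{256\,\beta(y)}\qquad\text{or}\qquad J_j\geq\frac{x^2}{16}\,\nu([y,x/2]).
$$
\end{lemma}
\begin{proof}
Let $T=x/(256\beta(y))$, and let $U(t)$ be the work brought by jobs of size at most $y$ during $(b_j,b_j+t]$. The martingale $(1-\beta(y))t-U(t)$ has variance $\sigma^2(y)T\leq x^2/256$ at time $T$, because $w(y)\leq x$. By Kolmogorov's inequality it stays below $x/4$ on $[0,T]$ with probability at least $15/16$. On that event, $t-U(t)\leq x/2$ for all $t\leq T$.

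Suppose also that $f_j-b_j\leq T$. If $j$ has received service $a$ by time $b_j+t\leq f_j$, the other jobs have received at most $t-a$ since $b_j$. So at that time $W_z\geq U(t)-t+a\geq a-x/2$ for every $z\geq y$. Integrating over $a\in[x/2,x]$ gives
$$
J_j\geq\frac{x^2}8\int_y^x\frac{dz}{z^2\beta(z)}\geq\frac{x^2}{16}\,\nu([y,x/2]),
$$
where the last step is (\ref{eq:fub}) with $B=[y,x/2]$. \qed
\end{proof}

Next we follow what happens while a job is open. Let $n_j(t)$ be the number of jobs that arrived after $b_j$ and are open at time $t$. Define
$$
d_j=1+\max_{b_j\leq t<f_j}n_j(t),\qquad
\Gamma_j=\int_{b_j}^{f_j}2^{n_j(t)}\,(Q(t)+I(t))\,dt .
$$
Clearly $\Gamma_j\geq\max\{J_j,f_j-b_j\}$. List the jobs counted by $n_j(t)$ in decreasing order of opening time. If $i$ is the $l$th of them, then $n_i(t)\leq l-1$. Summing over these jobs gives $1+\sum_i2^{n_i(t)}\leq2^{n_j(t)}$. Say that $i$ is \emph{inside} $j$ if $b_j<t_i$ and $f_i\leq f_j$. We conclude that
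\begin{equation}\label{eq:nest}
\Gamma_j\geq\int_{b_j}^{f_j}Q(t)\,dt+\sum_{i\text{ inside }j}\Gamma_i,
\qquad d_i\leq d_j-1\ \text{ for $i$ inside $j$}.
\end{equation}

\begin{lemma}\label{lem:nest}
Let $c_0=2^{-27}$. For every $k\geq0$ and every job $j$, in any cycle,
$$
P_j\big(d_j\leq k,\ \Gamma_j<c_0^k\,\Phi_k(X_j)\big)\leq1/8 .
$$
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ the event is empty. Let $k\geq1$, and write $x=X_j$ and $\Phi=\Phi_k(x)$. Choose $\theta>0$ with $H_k(x,\theta)=\Phi/2$, and put $h=\theta/2^{11}$. We claim that, outside an event of probability at most $1/16$,
\begin{equation}\label{eq:alt}
\Gamma_j\geq\Phi/64\qquad\text{or}\qquad f_j-b_j\geq8h .
\end{equation}
If $\theta<x$, the second alternative always holds. If $\theta\geq x$, then $R(x,\theta)\geq\Phi/2$ by (\ref{eq:phi}). So there is $y\in D(x)$ with $\beta(y)<x/\theta$ and $x^2\nu([y,x/2])\geq\Phi/4$, and Lemma \ref{lem:rush} gives (\ref{eq:alt}).

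It remains to bound $\Gamma_j$ on the event $G=\{d_j\leq k,\ f_j-b_j\geq8h\}$. Let
$$
v(y)=\min\{h,\,c_0^{k-1}\Phi_{k-1}(y)\},\qquad \mu=h\,E(v(X)).
$$
Then
\begin{equation}\label{eq:mu}
h+\mu\geq2^{-22}c_0^{k-1}H_k(x,\theta)=2^{-23}c_0^{k-1}\Phi .
\end{equation}
Call a job $i$ \emph{cheap} if $f_i\leq t_i+h$, $d_i\leq k-1$ and $\Gamma_i<c_0^{k-1}\Phi_{k-1}(X_i)$. Whether $i$ is cheap is known at time $t_i+h$. By induction, it is cheap with probability at most $1/8$ given the history at $t_i$. For $l=0,1,2,3$, let $Z_l$ be the sum of $v(X_i)$ over the jobs that arrive in the window $(b_j+2lh,\,b_j+(2l+1)h]$ and are not cheap.

On $G$ we have $\Gamma_j\geq Z_l$ for each $l$. To see this, take a job $i$ counted in $Z_l$. If $f_i>t_i+h$, it contributes at least $h\geq v(X_i)$ to the integral in (\ref{eq:nest}). Otherwise it is inside $j$, so $d_i\leq k-1$, and since it is not cheap, $\Gamma_i\geq v(X_i)$.

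If $\mu<64h$, then on $G$ we simply have $\Gamma_j\geq8h\geq(h+\mu)/9$. Suppose that $\mu\geq64h$, and condition on the history at the start of window $l$. The sum of $v(X_i)$ over all arrivals in the window is compound Poisson, with mean $\mu$ and variance at most $h\mu$. By Chebyshev's inequality it is below $3\mu/4$ with probability at most $1/4$. The sum over the cheap arrivals has mean at most $\mu/8$, so it exceeds $\mu/2$ with probability at most $1/4$. Thus $Z_l\geq\mu/4$ with conditional probability at least $1/2$. Each $Z_l$ is known when the next window starts. So, outside an event of probability at most $1/16$, some $Z_l$ is at least $\mu/4\geq(h+\mu)/9$.

Outside the two exceptional events, $d_j\leq k$ therefore implies $\Gamma_j\geq\min\{\Phi/64,(h+\mu)/9\}$. By (\ref{eq:mu}) this is at least $c_0^k\Phi$. \qed
\end{proof}

With $K$ slots, $d_j\leq K$ for all $j$. Also, ordering the open jobs as before shows that the sum of $2^{n_j(t)}$ over them is at most $2^K$. Lemmas \ref{lem:nest} and \ref{lem:work} now give
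$$
\tfrac78\,c_0^K\,E(\Phi_K(X))\leq\av{\textstyle\sum_j\Gamma_j}\leq2^K\av{Q+I}\leq2^{K+1}V(u).
$$
Hence $E(\Phi_K(X))\leq2^{30K}V(u)$. Lemma \ref{lem:work} also gives $V_0\leq V(u)$, and the proof of Theorem \ref{thm:main} is complete. \qed

\subsection{Logarithmically many slots suffice}

From now on we fix a size distribution and let the arrival rate increase so that $\rho\to1$. In our unit of time, $X$ is the fixed size multiplied by a factor that is bounded away from $0$ and $\infty$. The constants $c,C$, the constants implied by $\lesssim$ and $\asymp$, and the meaning of `$\rho$ close to one' depend only on the fixed distribution. They never depend on $\rho$ or on the number of slots.

When slots are plentiful, we use most of them with a simple rule and keep $u_k$ in reserve.

\begin{lemma}\label{lem:tier}
Let $n,k\geq1$, $r\geq2$ and $\mu_r=E(X/\beta(X/r))$. If $n\geq e^2\mu_r$, then
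$$
V_{n+k}^*\leq3V_0+\mu_r+E\big(X^2\nu((X/r,X/2])\big)+e^{-n}E(\Phi_k(X)).
$$
\end{lemma}
\begin{proof}
Give the bottom $n$ positions of the stack the acceptance sets $(0,x/r]$, and give the next $k$ positions those of $u_k$. Apply Lemma \ref{lem:stack}. The second and third terms bound the charges of the jobs in the bottom $n$ positions. By the proof of Lemma \ref{lem:tree}, a job of size $x$ in position $n+1$ and its descendants have expected charge at most $\Phi_k(x)$. Applying (\ref{eq:child}) $n$ times bounds the total of these charges by
$$
E\Big(\prod_{i=1}^n\frac{X_i}{\beta(X_i/r)};\ X_1>\dots>X_n\Big)E(\Phi_k(X))\leq\frac{\mu_r^n}{n!}E(\Phi_k(X)).
$$
Finally, $\mu_r^n/n!\leq(e\mu_r/n)^n\leq e^{-n}$. \qed
\end{proof}

Let $m_k(\theta)=1+E(\min\{\theta,\Phi_k(X)\})$, so that $H_k(x,\theta)\leq\theta\,m_{k-1}(\theta)$. Since $\beta\geq\delta$, we have $R(x,x/\delta)=0$, and therefore
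\begin{equation}\label{eq:slow}
\Phi_k(x)\leq(x/\delta)\,m_{k-1}(x/\delta).
\end{equation}

\begin{theorem}\label{thm:log}
Suppose that $E(X^\alpha)<\infty$ for some $\alpha>1$. There is a constant $C$ such that, for $\rho$ close to one and $K\geq CL$, we have $V_K^*\leq6V_0\leq6V_\infty^*$.
\end{theorem}
\begin{proof}
Suppose that $m_{k-1}(\theta)\leq B(1+\theta^a)$ for all $\theta>0$, where $B\geq1$ and $0\leq a\leq1$. This holds for $k=1$ with $B=a=1$. Then (\ref{eq:slow}) gives $\Phi_k(x)\leq B\delta^{-2}(x+x^{1+a})$. If $1+a\leq\alpha$, then $E(\Phi_k(X))\lesssim B\delta^{-2}$. Otherwise $\min\{\theta,x^{1+a}\}\leq\theta^{a'}x^\alpha$ with
$$
a'=1-\frac{\alpha}{1+a}\leq a-(\alpha-1),
$$
and so $m_k(\theta)\lesssim B\delta^{-2}(1+\theta^{a'})$. The second case can occur only boundedly many times. Hence $E(\Phi_k(X))\leq\delta^{-C_1}$ for some constants $k$ and $C_1$.

Since $x\,dF(x)=-d\beta(x)$ and $L=\int_\delta^1db/b$,
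$$
\mu_2\leq E\Big(\frac X{\beta(X-)}\Big)\leq L\leq E\Big(\frac X{\beta(X)}\Big)\leq E\Big(X^2\int_X^\infty\frac{dz}{z^2\beta(z)}\Big)=2V_0 .
$$
Lemma \ref{lem:tier} with $r=2$ and $n=K-k\geq\max\{e^2,C_1\}L$ gives $V_K^*\leq5V_0+1$. This is at most $6V_0$ once $L\geq2$. Lemma \ref{lem:work} gives $V_0\leq V_\infty^*$. \qed
\end{proof}

\subsection{Power law tails}

For $1<\alpha<2$ and $K\geq2$, put
$$
\gamma=2-\alpha,\qquad p=\frac1{\alpha-1},\qquad \eta_K=\frac{\gamma^K}{1-\gamma^{K-1}} .
$$
Note that $1+\gamma p=p$ and $2+\gamma p=\alpha p$. The exponents $\eta_K$ decrease to zero. The condition $\eta_K<\alpha$ below holds for all $K\geq2$ if $\alpha>4/3$, and for all large $K$ otherwise.

\begin{theorem}\label{thm:power}
Suppose that $P(X>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $1<\alpha<2$, and let $\rho$ be close to one.
\begin{enumerate}
\item[(a)] For every $K\geq2$, $V_K^*\geq c^K(1-\rho)^{-\eta_K}$. If also $\eta_K<\alpha$, then
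$$V_K^*\leq V(u_K)\leq C\gamma^{-pK}(1-\rho)^{-\eta_K}.$$
\item[(b)] For every $K\geq1$, $V_K^*\gtrsim L(1+L/K)^{\gamma p}$. If also $K\geq C\log L$, then
$$V_K^*\asymp L\,(1+L/K)^{(2-\alpha)/(\alpha-1)}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
We first collect some estimates. Let $x_*=\delta^{-p}$. For all $y>0$,
$$
P(X>y)\asymp(1+y)^{-\alpha},\qquad \beta(y)\asymp\delta+(1+y)^{1-\alpha},\qquad \sigma^2(y)\lesssim\min\{y^2,y^\gamma\},
$$
and hence $w(y)\asymp y$. Choose a constant $M\geq2$ such that $P(g<X\leq Mg)\asymp g^{-\alpha}$ for $g\geq1$. Then choose $M'$ such that $(0,Mg]\subset D(x)$ whenever $x\geq M'g$. We obtain
\begin{equation}\label{eq:block}
\beta(g)\asymp g^{1-\alpha},\qquad \nu((g,Mg])\geq\frac{P(g<X\leq Mg)}{\beta(g)^2}\gtrsim g^{-\gamma}\qquad(1\leq g\leq x_*).
\end{equation}
The integrand of $V_0$ is bounded on $(0,M)$, is of order $1/z$ on $[M,x_*]$, and is $\lesssim z^{-\alpha}/\delta$ beyond $x_*$. So $V_0\asymp L$.

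Summing $d\nu\leq dF/\beta^2$ over dyadic intervals gives $\nu(\{y:1+y\geq g\})\lesssim g^{-\gamma}$. Since $\beta(y)<x/\theta$ implies $1+y\gtrsim(\theta/x)^p$, we get $R(x,\theta)\lesssim x^2(x/\theta)^{\gamma p}$. Thus
\begin{equation}\label{eq:fast}
\Phi_k(x)\leq\theta\,m_{k-1}(\theta)+Cx^{\alpha p}\theta^{-\gamma p}\qquad(\theta\geq x).
\end{equation}

\smallskip\noindent\emph{Lower bound in (a).}
Let $r_1=\delta^{-1/(1-\gamma^{K-1})}$, $r_{k+1}=r_k^\gamma$, $x_0=1$ and $x_k=r_kx_{k-1}$. Then $x_{K-1}=x_*$ and $r_{K+1}=\delta^{-\eta_K}$. If $r_K<M'$, then $\delta^{-\eta_K}<M'$ and the bound follows from $V_K^*\geq V_0$. So assume that $r_K\geq M'$. We show by induction that
$$
\Phi_k(x_k)\geq c^k\,x_k^\alpha\,r_{k+1}\qquad(0\leq k\leq K).
$$
This is trivial for $k=0$. For $k\geq1$ put $g=x_{k-1}\in[1,x_*]$. Then $(g,Mg]\subset D(x_k)$ and
$$
x_k^\alpha r_{k+1}=r_k^2g^\alpha=x_k^2g^{-\gamma}.
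$$
If $\theta<x_k/\beta(g)$, then $R(x_k,\theta)\gtrsim x_k^2g^{-\gamma}$ by (\ref{eq:block}). Otherwise $\theta\gtrsim r_kg^\alpha$. Since $\Phi_{k-1}$ is nondecreasing and $\Phi_{k-1}(g)\geq c^{k-1}r_kg^\alpha$, we then have
$$
H_k(x_k,\theta)\geq\theta\,P(g<X\leq Mg)\min\{\theta,\Phi_{k-1}(g)\}\gtrsim c^{k-1}r_k^2g^\alpha .
$$
The implied constants do not depend on $c\leq1$, so the induction goes through for small $c$. It follows that $E(\Phi_K(X))\geq P(X>x_K)\Phi_K(x_K)\gtrsim c^K\delta^{-\eta_K}$. Theorem \ref{thm:main} now gives the bound, with a smaller $c$.

\smallskip\noindent\emph{Upper bound in (a).}
Let $a_0=1$ and $a_k=\gamma a_{k-1}/(1+a_{k-1})$. Then $1/a_k-1=\alpha p(\gamma^{-k}-1)$, and so $a_k\asymp\gamma^k$. We claim that, for a large constant $\Lambda\geq2$ and $\Lambda_k=\Lambda a_k^{-p}$,
\begin{equation}\label{eq:m}
m_k(\theta)\leq\Lambda_k\theta^{a_k}\qquad(\theta\geq1).
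\end{equation}
This holds for $k=0$. Assume it for $k-1$, and write $a=a_{k-1}$. Given $\xi\geq1$, define $\theta$ and $m$ by $m=\Lambda_{k-1}\theta^a$ and $\xi=2\theta m$. We show that
\begin{equation}\label{eq:tail}
\xi\,P(\Phi_k(X)>\xi)\lesssim m^\gamma ,
\end{equation}
with a constant that does not depend on $\Lambda$. There are two cases.
\begin{itemize}
\item If $m\leq\theta$, then $\theta\geq1$. For small $c$, the size $x=c(\theta m^{\alpha-1})^{1/\alpha}$ is at most $\theta$, and (\ref{eq:fast}) gives $\Phi_k(x)\leq2\theta m=\xi$. So the left side of (\ref{eq:tail}) is at most $\xi P(X>x)\lesssim m^\gamma$.
\item If $m>\theta$, then $\xi\leq2m^2$. Taking the holding time equal to $x$ in (\ref{eq:fast}) gives $\Phi_k(x)\lesssim x+x^2$ for all $x$. So the left side of (\ref{eq:tail}) is $\lesssim\xi^{\gamma/2}\lesssim m^\gamma$.
\end{itemize}
Now $m\leq\Lambda_k\xi^{a/(1+a)}$, so $m^\gamma\leq\Lambda_k^\gamma\xi^{a_k}$. Integrating (\ref{eq:tail}) gives, for $t\geq1$,
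$$
m_k(t)\leq2+C\Lambda_k^\gamma\,t^{a_k}/a_k=2+C\Lambda^{\gamma-1}\Lambda_k\,t^{a_k}.
$$
This proves (\ref{eq:m}) if $\Lambda$ is large enough.

Take $k=K$ and $a=a_{K-1}$, with $\xi,\theta,m$ related as above. We have $\eta_K=\gamma\alpha pa/(1-a)$, so $\eta_K<\alpha$ is equivalent to $a<\alpha-1$. Since the $a_k$ decrease, $\alpha-1-a$ is bounded away from zero over all such $K$. For $\theta\geq1$, (\ref{eq:slow}) gives $\Phi_K(\delta\theta)\leq\xi$, and hence
\begin{equation}\label{eq:tail2}
\xi\,P(\Phi_K(X)>\xi)\lesssim\Lambda_{K-1}\delta^{-\alpha}\theta^{a+1-\alpha}.
\end{equation}
Let $\theta_*=\delta^{-\alpha p/(1-a)}$, so that $\theta_*^{\gamma a}=\delta^{-\alpha}\theta_*^{a+1-\alpha}=\delta^{-\eta_K}$. Integrate with respect to $d\xi/\xi=(1+a)\,d\theta/\theta$, using (\ref{eq:tail}) below $\theta_*$ and (\ref{eq:tail2}) above it. This gives
\begin{equation}\label{eq:ephi}
E(\Phi_K(X))\lesssim1+\Big(\frac{\Lambda_{K-1}^\gamma}a+\frac{\Lambda_{K-1}}{\alpha-1-a}\Big)\delta^{-\eta_K}\lesssim\gamma^{-pK}\delta^{-\eta_K}.
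\end{equation}
Also $V_0\lesssim L\leq\delta^{-\eta_K}/\eta_K\leq\gamma^{-pK}\delta^{-\eta_K}$. Theorem \ref{thm:main} completes the proof of (a).

\smallskip\noindent\emph{Lower bound in (b).}
Let $r\geq M'$. For a job of size $x\in[r,rx_*]$, apply Lemma \ref{lem:rush} with $y=x/r$. By (\ref{eq:block}),
$$
E_j\big(J_j+r(f_j-b_j)\big)\gtrsim\min\{x^2y^{-\gamma},\ rxy^{\alpha-1}\}=x^\alpha r^\gamma .
$$
Splitting $[r,rx_*]$ into intervals of ratio $M$ shows that $E(X^\alpha;r\leq X\leq rx_*)\gtrsim L$. Also $\av{\sum_jJ_j}\leq V(u)$ and $\av{\sum_j(f_j-b_j)}\leq K$. Hence, for a constant $c_1$,
$$
V(u)+rK\geq c_1Lr^\gamma .
$$
Take $r=(c_1L/(2K))^p$, which gives $V(u)\geq c_1Lr^\gamma/2$. If this $r$ is below $M'$, then $L/K$ is bounded and $V(u)\geq V_0$ is enough.

\smallskip\noindent\emph{Upper bound in (b).}
The numbers $\kappa_i=2^{i(1-\alpha)}/(\delta+2^{i(1-\alpha)})$, $i\geq0$, are at most one and their sum is $\lesssim L$. For $r\geq2$, dyadic summation therefore gives
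\begin{gather*}
\mu_r\lesssim1+r^{1-\alpha}\sum_i\kappa_i\lesssim1+r^{1-\alpha}L,\\
E\big(X^2\nu((X/r,X/2])\big)\leq\int\sigma^2(ry)\,d\nu(y)\lesssim r^\gamma\sum_i\kappa_i^2\lesssim r^\gamma L .
\end{gather*}
Let $k_0=\lceil\log L/\log(1/\gamma)\rceil$. Then $\eta_{k_0}\lesssim1/L$, and (\ref{eq:ephi}) gives $E(\Phi_{k_0}(X))\lesssim L^p$. If $K\geq C\log L$ with $C$ large, then $n=K-k_0$ is at least $K/2$ and $e^{-n}\leq L^{-p}$. Take $r=M''(1+L/K)^p$, with a constant $M''$ large enough that $e^2\mu_r\leq n$. Lemma \ref{lem:tier} gives $V_K^*\lesssim Lr^\gamma$, as claimed. \qed
\end{proof}

\begin{corollary}
Under the assumption of Theorem \ref{thm:power}, let $K$ vary with $\rho$ as $\rho\to1$. Then $V_K^*\leq L^{O(1)}$ if and only if
$$
K\geq\frac{\log(L/\log L)}{\log(1/(2-\alpha))}-O(1).
$$
Also, $V_K^*=O(V_\infty^*)$ if and only if $K=\Omega(L)$.
\end{corollary}
\begin{proof}
The displayed condition says that $\gamma^KL=O(\log L)$. If it holds, apply the upper bound in (a) with $\min\{K,k_0\}$ slots. Conversely, suppose that $V_K^*\leq L^{O(1)}$. We may assume that $K\geq2$, since adding a slot cannot increase the cost. If $K\geq k_0$, then $\gamma^KL\leq1$. If $K<k_0$, the lower bound in (a) gives
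$$
\gamma^KL\leq\eta_KL\leq\log V_K^*+O(K)=O(\log L).
$$
For the second statement, Theorem \ref{thm:log} and Lemma \ref{lem:work} give $V_\infty^*\asymp V_0\asymp L$, and the claim follows from (b). \qed
\end{proof}

\subsection{Unknown sizes}

We end with a lower bound that covers the age-based policies of \cite{kw}.

\begin{theorem}\label{thm:blind}
Under the assumptions of Theorem \ref{thm:power}, every policy $u$ with $K$ slots that learns nothing about the size of a job before opening it satisfies
$$V(u)\geq c^K(1-\rho)^{-1/(\alpha-1)}.$$
\end{theorem}
\begin{proof}
The event that $t<\tau$ and job $j$ is present and unopened at time $t$ is independent of $X_j$. So the work of the unopened jobs has time average at most $\rho V(u)$. In $\int_z^\infty W_yy^{-2}dy$, an open job contributes at most $1$ and an unopened job at most $X_j/z$. By Lemma \ref{lem:work}, for $M\leq z\leq x_*$,
$$
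K+\frac{V(u)}z\geq\int_z^\infty\frac{\sigma^2(y)}{2y^2\beta(y)}\,dy\gtrsim\log\frac{x_*}z .
$$
For $\rho$ close to one, $V(u)\geq V_0\geq M$. If $V(u)>x_*$ we are done. Otherwise take $z=V(u)$ to get $V(u)\geq e^{-C(K+1)}x_*$. \qed
\end{proof}

\section{Conclusion}

For the M/G/1 queue with known sizes and at most $K$ open jobs, one recursion gives both a policy and a lower bound for all regenerative policies. The two agree up to a factor $2^{O(K)}$ for every distribution and every load. For power law tails with $1<\alpha<2$, once $\eta_K<\alpha$, each further slot multiplies the heavy traffic exponent by at most $2-\alpha$. A doubly logarithmic number of slots then brings the delay down to a power of $L$, while the order of SRPT takes a logarithmic number. When sizes are unknown, $o(L)$ slots leave the delay polynomial in $1/(1-\rho)$. We have no matching upper bound for unknown sizes, and we do not know whether an explicit policy can achieve a factor independent of $K$.

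\begin{thebibliography}{17}
\footnotesize
\bibitem{anantharam}
Anantharam, V. (1999). Scheduling strategies and long-range dependence. Queueing Systems, 33, 73-89.

\bibitem{bg}
Bansal, N., Gamarnik, D. (2006). Handling load with less stress. Queueing Systems, 54(1), 45-54.

\bibitem{boxma}
Boxma, O. J., Groenendijk, W. P. (1987). Pseudo-conservation laws in cyclic-service systems. Journal of Applied Probability, 24(4), 949-964.

\bibitem{fk}
Foss, S., Korshunov, D. (2012). On large delays in multi-server queues with heavy tails. Mathematics of Operations Research, 37(2), 201-218.

\bibitem{gupta}
Gupta, V., Harchol-Balter, M. (2009). Self-adaptive admission control policies for resource-sharing systems. In Proceedings of ACM SIGMETRICS.

\bibitem{kw}
Kamble, V., Walrand, J. (2013). Approximately optimal scheduling of an M/G/1 queue with heavy tails. arXiv:1303.0038.

\bibitem{lwz}
Lin, M., Wierman, A., Zwart, B. (2011). Heavy-traffic analysis of mean response time under shortest remaining processing time. Performance Evaluation, 68(10), 955-966.

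\bibitem{nwz}
Nair, J., Wierman, A., Zwart, B. (2010). Tail-robust scheduling via limited processor sharing. Performance Evaluation, 67(11), 978-995.

\bibitem{ni}
Ni, J., Tripathi, V. (2026). Queuing for inference: Dynamic memory footprints and costly preemption. arXiv:2610.33923.

\bibitem{pe}
Paterok, M., Ettl, M. (1994). Sojourn time and waiting time distributions for M/GI/1 queues with preemption-distance priorities. Operations Research, 42(6), 1146-1161.

\bibitem{sw}
Scheller-Wolf, A. (2003). Necessary and sufficient conditions for delay moments in FIFO multiserver queues with an application comparing $s$ slow servers with one fast one. Operations Research, 51(5), 748-758.

\bibitem{schrage}
Schrage, L. (1968). A proof of the optimality of the shortest remaining processing time discipline. Operations Research, 16(3), 687-690.

\bibitem{mpl}
Schroeder, B., Harchol-Balter, M., Iyengar, A., Nahum, E., Wierman, A. (2006). How to determine a good multi-programming level for external scheduling. In Proceedings of IEEE ICDE.

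\bibitem{wine}
Scully, Z., Grosof, I., Harchol-Balter, M. (2020). The Gittins policy is nearly optimal in the M/G/$k$ under extremely general conditions. Proceedings of the ACM on Measurement and Analysis of Computing Systems, 4(3).

\bibitem{real}
Scully, Z., Harchol-Balter, M. (2021). How to schedule near-optimally under real-world constraints. arXiv:2110.11579.

\bibitem{ws}
Wang, Y., Saksena, M. (1999). Scheduling fixed-priority tasks with preemption threshold. In Proceedings of IEEE RTCSA.

\bibitem{zz}
Zhang, J., Zwart, B. (2008). Steady state approximations of limited processor sharing queues in heavy traffic. Queueing Systems, 60, 227-246.
\end{thebibliography}
\end{document}
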